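# Commute Time over Depth: Sharp Train–Test Interplay Bounds for Transductive GCNs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In transductive node classification with a fixed split, the generalization gap depends on where the training and test nodes lie in the graph. Sun et al. (2024) describe this dependence by counting train–test pairs within $L$ hops. We replace their count by a commute time $T$ between the two sets and determine the optimal rate. For an $L$-layer ReLU graph convolutional network (GCN), the graph-dependent part of the gap is $O(\sqrt{T/L})$ when the product of spectral norms is bounded. It is $O(T/L)$ when the path norm, or the product of Frobenius norms, is bounded. Neither bound requires a spectral gap or involves the width, the maximum degree or the number of nodes. GCNs of width four on a cycle attain the spectral-norm and path-norm bounds up to constants.

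## 1 INTRODUCTION

Message passing makes the representations of nearby nodes similar, so a GCN should generalize better when training and test nodes are well mixed. Theorem 1 of Sun et al. (2024) expresses this as follows, in the notation of Section 2:

$$
r_{U,0}(f)\le R_{S,\gamma}(f)+O\left(\sqrt{\frac{B^2L^2h\ln(4Lh)\Pi\Sigma+\ln\frac{Lm}{\delta}}{\gamma^2m}+\frac{K^2B^2\Pi}{\gamma^2}\Big(1-\frac{2\mathcal I_L}{d_{\max}}\Big)^2}\right).\tag{1}
$$

Here $\Pi$ is the product of the squared weight norms, which are Frobenius norms in their statement. The interplay $\mathcal I_L$ counts train–test pairs within $L$ hops, with weight $L-r+1$ on hop $r$, and divides by $|S||U|$. We have restored the factor $\gamma^{-2}$ that the second term carries in their Eq. 45.

The second term has two defects. For balanced splits of large bounded-degree graphs at fixed depth, $\mathcal I_L\to0$ however well the two sets are mixed. And when $1-2\mathcal I_L/d_{\max}$ is close to zero, Eq. 1 can fail (Appendix C). Our contributions are:

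- We prove a bound whose sampling term is as in Eq. 1 and whose interplay term decays with depth, at rate $\sqrt{T/L}$ or $T/L$ (Theorem 1).
- We prove that both rates are optimal (Theorem 2). Consequently, no analysis that uses only the spectral norms of the layers can reach the rate $T/L$.

The main new step is to pull a test function backwards through the ReLU layers without increasing its range or its Dirichlet energy. The first half of the network then smooths the features and the second half smooths the test function. Each half contributes a factor $L^{-1/2}$.

## 2 GENERALIZATION BOUNDS WITH COMMUTE-TIME INTERPLAY

**Setting.** Fix an undirected graph on $V=[N]$ and features $X$ with $\|X_i\|_2\le B$. Fix an arbitrary partition into a training set $S$ of size $m$ and a test set $U$, with uniform distributions $\mu$ and $\nu$. The labels $y_i\in[K]$, $K\ge2$, are independent with arbitrary laws $\eta_i$.

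As in the proof of Sun et al., aggregation uses $P=D^{-1}(A+I)$, where $D$ holds the degrees $d_i$ including self-loops. This walk is reversible with respect to $\pi_i=d_i/\sum_jd_j$. We put $\Delta=I-P^2$. With $\sigma(x)=x_+$, a GCN is

$$H_0=X,\qquad H_l=\sigma(PH_{l-1}W_l)\quad(l<L),\qquad f=H_L=PH_{L-1}W_L .$$

The weight matrices are nonzero and have at most $h$ rows and columns. Writing $|W|$ for the entrywise absolute value, let

$$\beta=\prod_l\|W_l\|_2,\qquad \rho=\big\||W_1||W_2|\cdots|W_L|\mathbf 1\big\|_2,\qquad \Sigma=\sum_l\frac{\|W_l\|_F^2}{\|W_l\|_2^2}.$$

The path norm $\rho$ satisfies $\rho\le\sqrt K\prod_l\||W_l|\|_2\le\sqrt K\prod_l\|W_l\|_F$.

Let $f_k$ be the $k$-th column of $f$. The margin of class $k$ is $M_k=f_k-\max_{k'\ne k}f_{k'}$, and its ramp loss is $1-q_k$, where $q_k=\min\{1,(M_k)_+/\gamma\}$. The average ramp loss on the observed training labels is $R_{S,\gamma}$. The expected average ramp losses on $S$ and $U$ are $r_{S,\gamma}$ and $r_{U,\gamma}$. The expected test error is $r_{U,0}\le r_{U,\gamma}$.

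**Definition 1 ($(T,\varepsilon)$-interplay)** Let $a_k(i)=(\mu_i-\nu_i)\eta_i(k)$ and $\operatorname{osc}v=\max v-\min v$. The split has $(T,\varepsilon)$-interplay if there are $v_1,\dots,v_K\in\mathbb R^V$ with

$$\max_k\operatorname{osc}v_k\le T,\qquad \sum_{k,i}\big(a_k(i)-\pi_i\Delta v_k(i)\big)_+\le\varepsilon .\tag{2}$$

To interpret this, suppose the graph is connected and all nodes have the same label law $\eta$. Solve $\pi_i\Delta v(i)=\mu_i-\nu_i$ and take $v_k=\eta(k)v$. This gives $(\operatorname{osc}v,0)$-interplay. By Lovász & Winkler (1995), $\operatorname{osc}v$ is the commute time between $\mu$ and $\nu$ for the two-step walk. That is, it is the least expected time in which the walk can start at a uniform training node, be stopped at a uniform test node, and then be stopped at a uniform training node again.

In general, $T$ measures this transport class by class, and $\varepsilon$ is the mass left unmatched. Appendix C gives admissible pairs $(T,\varepsilon)$ for every graph.

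We first control the randomness of the training labels.

**Lemma 1 (Sampling error on a fixed training set)** For any $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every GCN satisfies

$$r_{S,\gamma}(f)-R_{S,\gamma}(f)\le \mathcal C(f):=C\sqrt{\frac{B^2\beta^2L^2h\ln(2h)\Sigma}{\gamma^2m}+\frac{\ln(2m/\delta)}m},$$

where $C$ is an absolute constant.

**Theorem 1 (Generalization bound with commute-time interplay)** If the split has $(T,\varepsilon)$-interplay, then every $L$-layer GCN satisfies

$$r_{U,\gamma}(f)-r_{S,\gamma}(f)\le\Gamma(f):=\varepsilon+\frac B\gamma\min\left\{2\beta\sqrt{\frac TL},\ 3\rho\,\frac TL\right\}.\tag{3}$$

Moreover, with probability at least $1-\delta$, every $L$-layer GCN satisfies

$$r_{U,0}(f)\le r_{U,\gamma}(f)\le R_{S,\gamma}(f)+\mathcal C(f)+\min\big\{\Gamma(f),\ \sqrt2B\beta/\gamma\big\}.\tag{4}$$

Eq. 3 also holds when the layers have arbitrary biases.

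Whenever $|1-2\mathcal I_L/d_{\max}|$ is bounded away from zero, the entry $\sqrt2B\beta/\gamma$ alone recovers the interplay term of Eq. 1, without the factor $K$.

**Theorem 2 (Both rates are optimal)** There are absolute constants $c,C,T_0>0$ with the following property. For all $L\ge T\ge T_0$ there are arbitrarily long cycles, with a balanced split, $B=1$, $K=2$ and all labels equal to $1$, that have $(T,0)$-interplay and on which, for all $\kappa,\gamma>0$:

(a) some $L$-layer GCN of width four with $\beta/\gamma\le\kappa$ has $r_{U,\gamma}-R_{S,\gamma}\ge c\min\{1,\kappa\sqrt{T/L}\}$;

(b) some $L$-layer GCN of width four with $\rho/\gamma\le\kappa$ has $r_{U,\gamma}-R_{S,\gamma}\ge c\min\{1,\kappa T/L\}$.

In either case, if the second entry of the minimum exceeds $C$, the network can be chosen with $R_{S,\gamma}\le1/4$ and test error $r_{U,0}\ge3/4$.

**Scope.** Theorem 2 shows optimality in $T$, $L$ and the respective norm, not on each individual graph. Corollary 1 gives a weaker converse on every graph. The gain from interplay begins when $L$ exceeds $T$, and Theorem 2 with $T=L$ shows that in general it cannot begin earlier. We do not claim that $\mathcal C(f)$ is optimal. Since Eq. 3 is deterministic, any other bound on $r_{S,\gamma}-R_{S,\gamma}$ can replace it.

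## A RELATED WORKS

**Generalization on a fixed split.** Ma et al. (2021) introduced the setting used here. Their bound treats networks that aggregate first and then apply an MLP, and it assumes smooth labels and nearby aggregated features. Mao et al. (2023) add homophily under a block model. Sun et al. (2024) is the closest work, and the proposal to bound the gap by a structural interplay between $S$ and $U$ is theirs.

**Random splits and transport bounds.** Esser et al. (2021), Tang & Liu (2023) and Vasileiou et al. (2025) obtain transductive bounds from the randomness of the split. Park et al. (2026) use Wasserstein distances between learned representations, class by class, and also give a version for arbitrary splits. Their estimate of these distances in terms of depth decays like $\lambda_*^L$, where $\lambda_*$ is the largest modulus of a nontrivial eigenvalue of $P$. It therefore gives no decay before the relaxation time. Theorem 1 decays once $L$ exceeds $T$, which can stay bounded while the relaxation time diverges.

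**Over-smoothing and potential theory.** Oono & Suzuki (2020) and Cai & Wang (2020) proved exponential contraction of GCN features using a spectral gap. The latter use the fact that ReLU does not increase Dirichlet energy. Our Lemma 3 combines this fact with the standard energy estimate for the heat equation. Lemma 4 uses two classical tools, edge subdivision and harmonic replacement (balayage). The case $t=1$ of the ReLU inequality in Lemma 5 is a discrete Kato inequality. One-dimensional relatives bound the second-order variation of ReLU networks (Huster et al., 2018; Neumayer et al., 2023). Path norms go back to Neyshabur et al. (2015).

**Norm-constrained networks.** The form of $\mathcal C(f)$ is that of Neyshabur et al. (2018), which Liao et al. (2021) carried over to graphs. We prove it by chaining so that it applies to the ramp loss. Our lower bound uses repeated folding, as in Telgarsky (2016). Goujon (2026) and Murari et al. (2026) showed that deep ReLU networks with spectral norms at most one approximate every 1-Lipschitz map, including the absolute value. Lemma 6 is an explicit bias-free instance of that phenomenon. Our addition is a schedule of folds that survives a graph aggregation in every layer.

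## B PROOFS IN SECTION 2

We begin with two known facts about entropy numbers.

**Lemma 2 (Chaining over a Euclidean ball)** Let $\mathcal B$ be a finite-dimensional Euclidean ball of radius $R$, and let $\|\cdot\|$ be any norm. Let $e_n$ be the least radius at which fewer than $2^{2^n}$ balls of this norm cover $\mathcal B$.

(i) (Pajor & Tomczak-Jaegermann, 1986.) $2^{n/2}e_n\le CR\,\mathbb E\|G\|$, where $G$ is standard Gaussian.

(ii) (Talagrand, 2014, Sections 2.2 and 4.1; van Handel, 2018.) If a centered continuous process indexed by a subset of $\mathcal B$ satisfies $\Pr(|Z_x-Z_y|>t\|x-y\|)\le2e^{-t^2/2}$ for all $t>0$, then $\mathbb E\sup_xZ_x\le C(\sum_{n\ge0}2^ne_n^2)^{1/2}$.

### B.1 PROOF OF LEMMA 1

*Proof.* Put $\kappa=B\beta/\gamma$. Each margin is a minimum of linear forms $f_k-f_{k'}$, so it is $\sqrt2$-Lipschitz in the output. Since $\|f(i)\|_2\le B\beta$,

$$0\le q_k\le\sqrt2\kappa.\tag{5}$$

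The claim is therefore trivial if $\kappa\le m^{-1/2}$, and also if $\kappa^2\Sigma\ge m$. Otherwise, round $\kappa$ and $\Sigma$ up to powers of two, $\bar\kappa$ and $R^2$. Only $O(\ln^2(2m))$ pairs occur.

Fix one pair. By homogeneity and zero padding, $f=(\bar\kappa\gamma/B)f_W$, where $f_W$ has hidden width $h$, $\|W_l\|_2\le1$ and $\sum_l\|W_l\|_F^2\le R^2$. Let $\|W\|=\sum_l\|W_l\|_2$. Changing one layer at a time, and using that $P$ is stochastic, gives

$$\|f_W(i)-f_{W'}(i)\|_2\le B\|W-W'\|.$$

By Hoeffding's inequality, the process $\sqrt m\,(r_{S,\gamma}-R_{S,\gamma})/(\sqrt2\bar\kappa)$ satisfies the hypothesis of Lemma 2(ii).

We have $\mathbb E\|G\|\le2L\sqrt h$. The dimension is at most $Lh^2$, and $\|\cdot\|$ is at most $\sqrt L$ times the Euclidean norm. Lemma 2(i) and the volume bound on covering numbers give

$$2^ne_n^2\le CLR^2\min\big\{Lh,\ 2^n4^{-2^n/(Lh^2)}\big\}.$$

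The terms with $2^n\le Lh$ or $2^n>Lh^3$ sum to $O(L^2hR^2)$. There are $O(\ln 2h)$ other terms. Hence

$$\mathbb E\sup(r_{S,\gamma}-R_{S,\gamma})\le C\bar\kappa LR\sqrt{h\ln(2h)/m}.$$

Changing one label changes the supremum by at most $1/m$. McDiarmid's inequality and a union bound over the pairs finish the proof. □

### B.2 PROOF OF THEOREM 1

Let $c_{ij}=\pi_i(P^2)_{ij}=c_{ji}$, and define

$$\mathcal E(w,u)=\langle w,\Delta u\rangle_\pi=\sum_{i<j}c_{ij}(w_i-w_j)(u_i-u_j),\qquad \operatorname{Var}(u)=\sum_{i<j}\pi_i\pi_j(u_i-u_j)^2.$$

Write $\mathcal E(u)=\mathcal E(u,u)$. For matrices, both quantities are summed over columns. Since $P$ is self-adjoint in $L^2(\pi)$,

$$\operatorname{Var}(Pu)=\operatorname{Var}(u)-\mathcal E(u),\qquad \mathcal E(Pu)=\mathcal E(u)-\|\Delta u\|_\pi^2,\qquad \mathcal E(w,Pu)=\mathcal E(Pw,u).\tag{6}$$

For $s\ge0$ and $t\ge1$ we use the seminorms

$$|u|_s=\sqrt{\operatorname{Var}(u)+s\,\mathcal E(u)},\qquad [u]_t=\max\Big\{\mathcal E(w,u):\ w\in[0,1]^V,\ \mathcal E(w)\le\frac1{4t}\Big\}.$$

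The second is symmetric because $w$ may be replaced by $1-w$. Both vanish on constants, so biases do not affect them.

**Lemma 3 (Forward smoothing)** We have $|Pu|_{s+1}\le|u|_s$. Applying a $b$-Lipschitz map to every row of a matrix multiplies $|\cdot|_s$ by at most $b$.

*Proof.* By Eq. 6, $|Pu|_{s+1}^2\le\operatorname{Var}(u)-\mathcal E(u)+(s+1)\mathcal E(u)=|u|_s^2$. The second claim holds because $|\cdot|_s^2$ is a nonnegative combination of squared distances between rows. □

**Lemma 4 (Pulling a test function through ReLU)** For every $u\in\mathbb R^V$ and $w\in[0,1]^V$ there is $w'\in[0,1]^V$ with

$$\mathcal E(w')\le\mathcal E(w),\qquad \mathcal E(w',u)=\mathcal E(w,\sigma(u)).$$

*Proof.* Regard the $c_{ij}$ as edge conductances. On each edge with $u_i>0>u_j$, insert a new vertex $o$ and put $\tau=u_i/(u_i-u_j)$. Replace the edge by edges $io$ and $oj$ with conductances $c_{ij}/\tau$ and $c_{ij}/(1-\tau)$. Let $\bar{\mathcal E}$ be the energy form of the enlarged network.

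Extend each $g\in\mathbb R^V$ by $\bar g(o)=(1-\tau)g_i+\tau g_j$. Then $\bar u(o)=0$. For any function $F$ on the enlarged network, the two new edges contribute

$$c_{ij}(g_i-g_j)(F_i-F_o)+c_{ij}(g_i-g_j)(F_o-F_j)$$

to $\bar{\mathcal E}(\bar g,F)$. Therefore

$$\bar{\mathcal E}(\bar g,F)=\mathcal E(g,F|_V),\qquad \mathcal E(F|_V)\le\bar{\mathcal E}(F),\tag{7}$$

where the inequality follows from the identity and Cauchy–Schwarz with $g=F|_V$.

Let $\Omega=\{\bar u<0\}$, and let $F$ minimize $\bar{\mathcal E}$ among functions equal to $\bar w$ outside $\Omega$. Truncation does not increase energy, so we may take $0\le F\le1$. Put $w'=F|_V$. By Eq. 7,

$$\mathcal E(w')\le\bar{\mathcal E}(F)\le\bar{\mathcal E}(\bar w)=\mathcal E(w).$$

By minimality, $F$ is $\bar{\mathcal E}$-orthogonal to every function supported in $\Omega$, and in particular to $\bar u-\sigma(\bar u)$. No edge of the enlarged network joins $\Omega$ to $\{\bar u>0\}$, so $\sigma(\bar u)$ vanishes at both ends of every edge meeting $\Omega$. Since $F-\bar w$ is supported in $\Omega$, this gives $\bar{\mathcal E}(F-\bar w,\sigma(\bar u))=0$. Thus

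$$\mathcal E(w',u)=\bar{\mathcal E}(F,\bar u)=\bar{\mathcal E}(F,\sigma(\bar u))=\bar{\mathcal E}(\bar w,\sigma(\bar u))=\mathcal E(w,\sigma(u)).\qquad\square$$

**Lemma 5 (Backward smoothing)** For $s,t\ge1$,

$$[\sigma(u)]_t\le[u]_t,\qquad [Pu]_t\le[u]_{t+1},\qquad [u]_t\le\frac{|u|_s}{2\sqrt{st}},\qquad [u]_1=\sum_i\pi_i(\Delta u(i))_+ .$$

*Proof.* The first claim is Lemma 4, and the third is Cauchy–Schwarz.

Let $w\in[0,1]^V$ and $x=4\mathcal E(w)$. We have $\mathcal E(w)=\langle w-\frac12,\Delta w\rangle_\pi\le\frac12\|\Delta w\|_\pi$, so Eq. 6 gives

$$0\le4\mathcal E(Pw)\le x(1-x)\le\frac{x}{1+x}.$$

If $x\le1/t$, the right side is at most $1/(t+1)$. Since $Pw\in[0,1]^V$ and $\mathcal E(w,Pu)=\mathcal E(Pw,u)$, the second claim follows. The display also shows that $x\le1$ always. The energy constraint is therefore void for $t=1$, which gives the last claim. □

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. By Eq. 2 and $0\le q_k\le1$,

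$$r_{U,\gamma}-r_{S,\gamma}=\sum_{k,i}a_k(i)q_k(i)\le\varepsilon+\sum_k\mathcal E(v_k,q_k).\tag{8}$$

We bound the last sum in two ways. Both use that at most one class has positive margin at each node.

① *The rate $\sqrt{T/L}$.* Lemma 3 gives $L\,\mathcal E(f)\le|f|_L^2\le\beta^2\operatorname{Var}(X)\le B^2\beta^2$. We claim that

$$\sum_k(q_k(i)-q_k(j))^2\le\frac2{\gamma^2}\|f(i)-f(j)\|_2^2 .$$

If at most one class contributes, this is the Lipschitz property of the margin. Otherwise $q_k(i)>0$ and $q_{k'}(j)>0$ for some $k\ne k'$, and the claim follows from

$$\gamma\big(q_k(i)+q_{k'}(j)\big)\le(f_k-f_{k'})(i)-(f_k-f_{k'})(j)\le\sqrt2\|f(i)-f(j)\|_2 .$$

Hence $\sum_k\mathcal E(q_k)\le2B^2\beta^2/(\gamma^2L)$.

The vector $b_k(i)=\pi_i\Delta v_k(i)$ sums to zero, so

$$\mathcal E(v_k)=\sum_ib_k(i)\big(v_k(i)-\max v_k\big)\le T\sum_i(-b_k(i))_+ .$$

Now $(-b_k)_+\le(-a_k)_++(a_k-b_k)_+$ and $\sum_{k,i}(-a_k(i))_+=1$. Thus $\sum_k\mathcal E(v_k)\le T(1+\varepsilon)\le2T$. Cauchy–Schwarz gives

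$$\sum_k\mathcal E(v_k,q_k)\le\frac{2B\beta}{\gamma}\sqrt{\frac TL}.$$

② *The rate $T/L$.* Let $s=\lceil L/2\rceil$ and $t=L+1-s$, so that $2\sqrt{st}\ge L$.

For $0\le l\le s$, let $n_l$ be the row vector of the seminorms $|\cdot|_l$ of the columns of $H_l$. For $s\le l\le L$, let $n'_l$ be the row vector of their seminorms $[\cdot]_{L+1-l}$. The triangle inequality and Lemmas 3 and 5 give, entrywise,

$$n_l\le n_{l-1}|W_l|\quad(1\le l\le s),\qquad n'_s\le\frac{n_s}L,\qquad n'_l\le n'_{l-1}|W_l|\quad(s<l\le L).$$

Since $\|n_0\|_2^2=\operatorname{Var}(X)\le B^2$,

$$\sum_k[f_k]_1=n_L'\mathbf 1\le\frac{B\rho}L .\tag{9}$$

To pass from outputs to losses we use a comparison principle: if $g\ge g'$ everywhere and $g(i)=g'(i)$, then $\Delta g(i)\le\Delta g'(i)$.

Let $J=\max_{k\ne k'}(f_k+f_{k'})$. Comparing $J$ at each node with the maximizing pair gives $(\Delta J)_+\le\sum_k(\Delta f_k)_+$. Hence $[-J]_1=[J]_1\le\sum_k[f_k]_1$.

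Where $M_k\le0$, comparison with $0$ gives $\Delta\sigma(M_k)\le0$. Also $\sigma(M_k)\ge2f_k-J$ everywhere, with equality where $M_k>0$. At those nodes $\Delta\sigma(M_k)\le2\Delta f_k-\Delta J$. The sets $\{M_k>0\}$ are disjoint, so

$$\sum_k[\sigma(M_k)]_1\le2\sum_k[f_k]_1+[-J]_1\le3\sum_k[f_k]_1 .$$

Finally, $q_k=1-\sigma(1-\sigma(M_k)/\gamma)$, so Lemma 5 gives $[q_k]_1\le[\sigma(M_k)]_1/\gamma$. Rescaling $v_k$ into $[0,1]$ and using Eq. 9,

$$\sum_k\mathcal E(v_k,q_k)\le T\sum_k[q_k]_1\le\frac{3B\rho}{\gamma}\cdot\frac TL .$$

Substituting ① and ② into Eq. 8 proves Eq. 3. Eq. 5 gives $r_{U,\gamma}-r_{S,\gamma}\le\sqrt2B\beta/\gamma$. Adding Lemma 1 proves Eq. 4. □

A spectral gap can be exploited as well. Using $\operatorname{Var}(Pu)\le\lambda_*^2\operatorname{Var}(u)$ in the first $n<L$ layers replaces $(B,L)$ in Eq. 3 by $(B\lambda_*^n,L-n)$.

### B.3 PROOF OF THEOREM 2

A wave of length about $\sqrt L$ survives $L$ aggregations. In the last layers we fold it down to length about $\sqrt T$, so that it separates $S$ from $U$. In this subsection $\pi$ denotes the number.

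A *unit* is a map $\phi(z)=\sigma(zY)Y'$ on row vectors. One GCN layer implements $H\mapsto\phi(PH)$, because $Y'$ can be absorbed into the next weight matrix. On the cone $|y|\le x$, the fold $(x,y)\mapsto(x,|y|)$ is computed by the single 1-Lipschitz unit

$$(x,y)\mapsto\big(\sigma(x),\ \sigma(y)+\sigma(-y)\big).$$

We call this the *fast fold*. Its two matrices have spectral norms with product $2$. The next lemma avoids this cost.

**Lemma 6 (Slow fold)** For each integer $r\ge2$ there are $2r$ units of width three, with all matrices of spectral norm at most one, whose composition on $|y|\le x$ is $c_r(x,|y|)$, where

$$c_r=\cos^r\frac{\pi}{2r}\ge1-\frac{\pi^2}{8r}.$$

Every partial composition is linear on each of the halves $y\ge0$ and $y\le0$ of the cone.

*Proof.* Embed the input as $(x,y,0)$. Put $e=(1,0,0)$ and $e_\omega=(0,\cos\omega,\sin\omega)$. Consider the unit that applies ReLU in the orthonormal basis

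$$(e+e_\omega)/\sqrt2,\qquad (e-e_\omega)/\sqrt2,\qquad \mathbf n=e_{\omega\pm\pi/2}.$$

On the cone $\sqrt{y^2+z^2}\le x$ the first two coordinates are nonnegative. There the unit is the projection onto the half-space $\langle\mathbf n,\cdot\rangle\ge0$. It keeps $x$ and preserves the cone.

The $(y,z)$-part of the input lies on the ray of $e_0$ or of $e_\pi$. First use $\omega=\pi-j\pi/(2r)$ and $\mathbf n=e_{\omega-\pi/2}$ for $j=1,\dots,r$. Each step fixes the ray of $e_0$, and moves the other ray to that of $e_\omega$ while shrinking it by $\cos(\pi/(2r))$.

Then use $\omega=j\pi/(2r)$ and $\mathbf n=e_{\omega+\pi/2}$ for $j=1,\dots,r$. These steps fix the ray of $e_{\pi/2}$ and carry the ray of $e_0$ onto it, with the same shrinkage. The result is $(x,0,c_r|y|)$. Finish with the contraction $(x,y,z)\mapsto(c_rx,z)$. □

*Proof of Theorem 2.*

**Graph and split.** Let $p$ be the largest power of two with $3p^2\le T$. We take $T_0$ large enough that $p\ge2048$. Let $N_0$ be the power of two in $[8\sqrt L,16\sqrt L)$, and put $\theta=2\pi/N_0$. Then $N_0/4=2^np$ for some $n\ge2$, and

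$$\theta p\ge\tfrac19\sqrt{T/L}.\tag{10}$$

Take a cycle whose length $N$ is any multiple of $N_0$. The functions $\cos\theta i$ and $\sin\theta i$ are eigenvectors of $P$ with eigenvalue $\lambda=(1+2\cos\theta)/3\ge1-\theta^2/3$. Thus $\lambda^L\ge3/4$.

Let $S=\{i: i\bmod 2p\in[p/2,3p/2)\}$, so that $S$ and $U$ alternate in blocks of $p$ nodes. Let $\zeta=1$ on $S$ and $\zeta=-1$ on $U$. Then $N(\mu-\nu)=2\zeta$. If $x_i$ is the distance from $i$ to the center of its block, the function

$$w(i)=\zeta(i)\big(\tfrac34(p^2+1)-3x_i^2\big)$$

satisfies $(I-P)w=2\zeta$ and $\|w\|_\infty=3p^2/4$. Diagonal dominance gives $\|(I+P)^{-1}\|_{\infty\to\infty}\le3/2$. Hence $v_1=(I+P)^{-1}w$ has $\Delta v_1=2\zeta$ and $\operatorname{osc}v_1\le9p^2/4\le T$. With $v_2=0$, the split has $(T,0)$-interplay.

**Network.** Take the unit-norm features

$$X_i=\tfrac1{\sqrt6}\,(1+\cos\theta i,\ 1-\cos\theta i,\ 1+\sin\theta i,\ 1-\sin\theta i).$$

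Define $t_\ell(i)=\operatorname{dist}(i,2\ell\mathbb Z)$ and $z_\ell=(\cos\theta t_\ell,\sin\theta t_\ell)$.

The network begins with as many identity weight matrices as are needed to make its depth $L$. ReLU acts as the identity in these layers. The next weight matrix has two diagonal blocks $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. After its ReLU, add each pair of coordinates and divide by $\sqrt2$. The state is now exactly a power of $\lambda$ times

$$\tfrac1{\sqrt{12}}\big(|\cos\theta i|,|\sin\theta i|\big)=\tfrac1{\sqrt{12}}\,z_{N_0/4}(i).$$

All matrices so far, and their absolute values, have spectral norm one.

Since $t_\ell=\ell-|t_{2\ell}-\ell|$, we obtain $z_\ell$ from $z_{2\ell}$ in three steps: the rotation $O$ by $-\theta\ell$, the fold, and the reflection $O'$ that sends angle $\omega$ to $\theta\ell-\omega$. For $\ell\le N_0/8$ the rotated points satisfy $|y|\le x$. We perform these steps for $\ell=2^jp$, with $j=n-1,\dots,0$.

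For (a) we use the slow fold with $r_j=(j+2)^2$. For (b) we use the fast fold. At most $O(\log^3L)$ layers are needed, which fits within depth $L$ when $T_0$ is large. The last layer takes the inner product with $(-\sin(\theta p/2),\cos(\theta p/2))$. Call the scalar output $g$.

**Effect of aggregation.** From the first fold on, compare the true states $H\mapsto\phi(PH)$ with the ideal states $Z\mapsto\phi(\lambda Z)$, which start from the same value. The ideal output is

$$g^*(i)=\alpha\sin\big(\theta(t_p(i)-p/2)\big).$$

Here $\alpha=\lambda^L\prod_jc_{r_j}/\sqrt{12}$ in (a), and the product is absent in (b). Since

$$\prod_jc_{r_j}\ge1-\frac{\pi^2}8\Big(\frac{\pi^2}6-1\Big)\ge\frac15,$$

we have $1/24\le\alpha\le1$ in both cases.

Consider an ideal state $Z$ during the fold from $2\ell$ to $\ell$. Between consecutive multiples of $\ell$, it is a fixed linear function of $(\cos\theta i,\sin\theta i)$. Hence $PZ=\lambda Z$ away from those multiples. All units are 1-Lipschitz and fix the origin, so $\|Z(i)\|_2\le1$ and $\|Z(i+1)-Z(i)\|_2\le\theta$. At a multiple of $\ell$ it follows that

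$$\|PZ(i)-\lambda Z(i)\|_2\le\tfrac23\theta+\tfrac13\theta^2\le\theta .$$

Since $P$ is doubly stochastic, each unit increases $\frac1N\sum_i\|H(i)-Z(i)\|_2$ by at most $\theta/\ell$. The last layer adds at most $\theta/p$. In both constructions,

$$\frac1N\sum_i|g(i)-g^*(i)|\le\frac\theta p\Big(1+\sum_{j\ge0}\frac{2(j+2)^2}{2^j}\Big)=\frac{45\theta}p .\tag{11}$$

**Norms.** Set $f=(\gamma\xi g,0)$ for a scale $\xi>0$. In (a), $\beta/\gamma\le\xi$.

In (b), one fold has $|Y||Y'|=|O|\operatorname{diag}(1,2)|O'|$. This matrix has norm at most $2(\cos\theta\ell+\sin\theta\ell)^2\le2e^{2\theta\ell}$. The angles $\theta\ell$ sum to at most $\pi/2$, so

$$\rho/\gamma\le e^\pi2^n\xi\le\frac{37\xi}{\theta p}.$$

**Gap.** We have $g^*\ge0$ on $S$, $g^*\le0$ on $U$, and $|g^*|\le\theta p/2$. On each block, $|t_p-p/2|$ runs through $0,1,\dots,p/2,\dots,1$ and has mean $p/4$. Using $\sin x\ge x/2$, the mean of $g^*$ on $S$ is at least $\theta p/192$.

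The ramp is Lipschitz, so for $\xi\le1/(\theta p)$ Eq. 11 gives

$$r_{U,\gamma}-R_{S,\gamma}\ge\xi\Big(\frac{\theta p}{192}-\frac{90\theta}p\Big)\ge\frac{\xi\theta p}{400}.$$

Choose $\xi=\min\{\kappa,1/(\theta p)\}$ in (a) and $\xi=\min\{\kappa\theta p/37,\,1/(\theta p)\}$ in (b). Eq. 10 yields both lower bounds.

For the last assertion, $|t_p-p/2|\ge p/16$ on at least $7/8$ of each of $S$ and $U$. At these nodes $|g^*|\ge\theta p/768$. By Eq. 11 and Markov's inequality, $|g-g^*|>\theta p/1536$ on at most a fraction $90\cdot1536/p^2\le1/8$ of each set.

Take $\xi=1536/(\theta p)$, which by Eq. 10 respects the norm constraint once $C$ is large. Then at least $3/4$ of the training nodes have margin at least $\gamma$, and at least $3/4$ of the test nodes have negative margin. □

## C STRUCTURE IMBALANCE AND COMMUTE TIME

**Interplay on an arbitrary graph.** Definition 1 can always be checked by diffusing the two sets. Regard $a_k$ as a row vector, and put

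$$\varepsilon_t=\sum_{k,i}\big((a_kP^t)(i)\big)_+,\qquad \chi=\operatorname{osc}\frac{\mu-\nu}{\pi}.$$

A balanced split of a regular graph has $\chi=4$.

**Corollary 1 (Two-sided bound on every graph)** Every split has $(\chi t,\varepsilon_{2t})$-interplay for every integer $t\ge0$. If $K=2$ and all labels equal $1$, then

$$\varepsilon_L\ \le\ \sup\big(r_{U,\gamma}-R_{S,\gamma}\big)\ \le\ \inf_t\Big(\varepsilon_{2t}+\frac{3\chi t}L\Big),$$

where the supremum is over features and $L$-layer GCNs with $B\rho\le\gamma$.

*Proof.* Take $v_k=\sum_{s<t}P^{2s}(a_k/\pi)$. Then $\operatorname{osc}v_k\le\chi t$, and reversibility gives $a_k(i)-\pi_i\Delta v_k(i)=(a_kP^{2t})(i)$. The upper bound now follows from Eq. 3.

For the lower bound, let the single feature $x$ be the indicator of $\{(\mu-\nu)P^L>0\}$. The network $f=(\gamma P^Lx,0)$ has gap $(\mu-\nu)P^Lx=\varepsilon_L$. □

**A well-mixed split without a spectral gap.** Let the graph be 4-regular and bipartite, and let $S$ be one side. Let $b$ be the fraction of nodes that have a node with a different label law within two hops.

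The sign vector $\zeta$ of the split satisfies $\Delta\zeta=\frac{16}{25}\zeta$. Take $v_k(i)=\frac{25}8\zeta(i)\eta_i(k)$. The residual in Eq. 2 vanishes outside those $bN$ nodes, and at each of them it totals at most $(2+25/4)/N$. The split therefore has $(25/4,\,9b)$-interplay, and

$$\Gamma(f)\le9b+\frac{19B\rho}{\gamma L}.$$

This covers the checkerboard split of a square torus of even side. As the torus grows at fixed depth, both $1-2\mathcal I_L/d_{\max}$ and $\lambda_*^L$ tend to $1$, while our factor stays $19/L$.

**A counterexample to the hop-count bound.** Take a complete binary tree of depth $n$, so that $d_{\max}=4$ including self-loops. Let $S$ be its $m=2^n$ leaves, put the other tree nodes in $U$, and set $L=2n+3$. Every train–test pair in the tree has weight at least $4$, so the weighted count $Q$ is at least $4m(m-1)$.

Add isolated test nodes until $|U|=\lceil Q/(2m)\rceil$. Then at least half of $U$ is isolated, and $0\le1-2\mathcal I_L/d_{\max}\le1/|U|$.

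Give the tree nodes feature $1$ and label $1$, and the isolated nodes feature $1/2$ and label $2$. With $\gamma=1$, the network $f=(P^Lx,0)$ has all weight norms equal to one, training loss zero, and test error at least $1/2$. Yet the right side of Eq. 1 tends to zero as $n\to\infty$. In Theorem 1 the isolated nodes are charged to $\varepsilon$.

**Insights.**

- **Mixing must hold within classes.** Take a complete graph with constant features and a balanced split. Let all training labels be $1$, and let each test label be $2$ with probability $\varepsilon$ and $1$ otherwise. The choice $v_1=2\zeta$, $v_2=0$ gives $(4,\varepsilon)$-interplay, and a constant classifier has gap $\varepsilon$ at every depth. The label dependence in Definition 1 and the additive $\varepsilon$ in Eq. 3 are therefore necessary.
- **The norm determines the depth required.** Let $\kappa$ be a large bound on $B/\gamma$ times the weight norm. To keep the gap in Eq. 3 within a small constant of $\varepsilon$, depth of order $\kappa T$ is necessary and sufficient in the worst case under the path norm. Under the spectral-norm product the corresponding depth is $\kappa^2T$.
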